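# A Sharp Team-Size Limit for Continuous Collision-Free Connectivity Maintenance and Recovery in Planar Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ robots in the obstacle-free plane that must stay more than $D_s$ apart and that communicate at distances below $D_c>D_s$. The communication graph may change freely. We ask for one continuous feedback that avoids collisions, keeps a connected team connected, and reconnects the team from every collision-free state of rest, in a time bounded on compact sets. Such a feedback exists if and only if
$$N\le\kappa:=\left\lceil \frac{\pi}{\arcsin(D_s/2D_c)}\right\rceil .$$
Up to this size, a centralized Lipschitz feedback for double integrators works under any positive acceleration and speed bounds. Above it, every continuous controller fails, even if it has to maintain connectivity only from the most tightly packed formations. Planned motion has no such limit. For every $N$, the safe and connected formations have the same homotopy groups as the collision-free ones below degree $\kappa-2$, and this range is sharp when $N>\kappa$.

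## I. INTRODUCTION

A robot team usually has to respect two constraints whatever its task: the robots must not collide, and their communication graph must stay connected. Wang, Ames and Egerstedt [1] proposed to merge such constraints into one barrier function, using AND for the collision constraints and OR for a choice among connectivity graphs. Their aim was a common solution that exists however many objectives are composed. Barrier functions defined beyond the safe set can also make that set attractive [2], which for a robot team means that lost connectivity is restored. This paper determines when one continuous controller can deliver all of these guarantees.

Later work developed nonsmooth Boolean compositions [3], barriers based on algebraic connectivity [4], and barriers based on minimum spanning trees [5]. Continuous connectivity controllers were obtained in [6], under the assumption that connectivity is compatible with the other constraints. Maintenance, recovery and collision avoidance were combined in [7], with softened connectivity constraints and experimental validation. Topological necessary conditions for barrier functions are studied in [8]. To our knowledge, it was not known for which teams the combined problem has a solution.

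Our starting point is a step in the validity proof of [1, Lemma 4.1]. There, a vanishing control gradient leads to the equations $\sum_j\omega_{ij}(p_j-p_i)=0$, from which it is inferred that two robots coincide. This inference needs weights of one sign, whereas collision and connectivity constraints contribute opposite signs. The equations actually describe a self-stressed tensegrity, and nontrivial solutions exist. One is a *wheel*: a ring of robots at the safety distance, with one robot at its center at the limit of the range. We show that, when the graph may change, wheels are the smallest conflicts and that they set the exact limit.

The methods come from discrete geometry and topology. Stresses govern the topology of hard spheres in a container [9], and Maxwell's theory of planar stresses was used to construct expansive motions in [10]. Connected configurations of touching disks are known as branched polymers [11], [12]. Hatcher and Thurston [13] studied the topology of such spaces, and their manuscript is the closest antecedent of Section V. We have not been able to compare its statements with ours, so we claim no priority for touching disks or for path connectivity alone.

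This paper makes three contributions.

1. We bound the size of a conflict from below, sharply and for every $N$. A conflict involves at least $\kappa+1$ robots and at least $\kappa-1$ redundant links (Lemma 3.1).
2. We prove that continuous maintenance and recovery, in the sense of Definition 2.2, are possible exactly when $N\le\kappa$ (Theorem 4.4). For the values $D_s=0.15$ m and $D_c=0.6$ m used in [1], they are possible for 26 robots and impossible for 27.
3. For every $N$, we find the exact range of degrees in which the connectivity requirement preserves the homotopy groups of the collision-free space (Theorem 5.2).

Section II states the problem and Section III analyzes conflicts. Section IV proves the team-size limit, Section V treats teams of any size, and Section VI concludes.

## II. SAFE AND CONNECTED FORMATIONS

A formation is a vector $p=(p_1,\dots,p_N)\in\mathbb R^{2N}$, with $N\ge2$. As in [1], the dynamics are
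$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|\le\alpha,\quad\|v_i\|\le\beta, \tag{1}$$
where $\alpha,\beta>0$. Write $d_{ij}=\|p_i-p_j\|$. The rate of change of $d_{ij}$ under a velocity $w$ is
$$\dot d_{ij}(w)=\langle p_i-p_j,\,w_i-w_j\rangle/d_{ij}.$$
Let
$$s(p)=\min_{i<j}d_{ij},\qquad b(p)=\min_T\max_{e\in T}d_e,\qquad \rho(p)=b(p)/s(p),$$
where $T$ ranges over the spanning trees on the robots. Fix $0<D_s<D_c$. The *safe* formations and the *safe and connected* formations are
$$\mathcal C=\{s>D_s\},\qquad \mathcal T=\{s>D_s,\ b<D_c\}.$$
Thus $\mathcal T$ is the AND/OR composition of [1], taken at rest, with all spanning trees allowed.

For $r>1$ and $n\ge2$, put
$$\kappa(r)=\left\lceil\frac{\pi}{\arcsin(1/2r)}\right\rceil,\qquad R_n=\frac1{2\sin(\pi/n)}.$$
The number $R_n$ is the circumradius of a regular $n$-gon of unit side, and $\kappa(r)$ is the least $n$ with $R_n\ge r$. The function $\kappa(\cdot)$ is nondecreasing and at least 7. We abbreviate $R=D_c/D_s$ and $\kappa=\kappa(R)$.

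Some two of any $n$ points on a circle subtend an angle of at most $2\pi/n$. Hence
$$n\text{ robots on a circle of radius }a\quad\Longrightarrow\quad a\ge R_n\,s(p). \tag{2}$$

*Definition 2.1:* A formation is *tight with spacing* $\lambda$ if $s(p)=b(p)=\lambda$.

Tight formations are as well connected as their spacing permits. They lie in $\mathcal T$ when $D_s<\lambda<D_c$.

*Definition 2.2:* A *continuous law* is a continuous map $\Phi:\mathcal C\times[0,\infty)\to\mathcal C$ with $\Phi(p,0)=p$.

- It *maintains connectivity* if there is $\lambda\in(D_s,D_c)$ such that $\Phi(p,t)\in\mathcal T$ for all $t$ and all tight $p$ with spacing $\lambda$.
- It *recovers connectivity* if every compact $K\subset\mathcal C$ has a time $t$ with $\Phi(K,t)\subset\mathcal T$.

A locally Lipschitz feedback whose trajectories from rest exist and remain safe for all time defines a continuous law. The feedback may depend on time, on robot labels and on an internal state with a fixed initial value. The maintenance requirement is deliberately weak, so that conservative designs are covered. The controller constructed below maintains connectivity from all of $\mathcal T$.

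*Definition 2.3:* The *clusters* of $p$ are the components of the graph $\{ij:d_{ij}<b(p)\}$. A *strut* is a pair with $d_{ij}=s(p)$. A *cable* is a pair with $d_{ij}=b(p)$ whose robots lie in different clusters.

By Kruskal's algorithm, every minimum spanning tree (MST) consists of a spanning tree of each cluster together with cables. The condition that a given pair is a cable is closed in $p$, because $b$ is continuous and having a connecting path with all edges shorter than $b(p)$ is an open condition.

## III. COMPOSABILITY OF THE TWO OBJECTIVES

Call a set $S$ of cables *blocked* if no velocity $w$ satisfies $\dot d_e(w)>0$ for all struts and $\dot d_e(w)<0$ for all $e\in S$. Regard $S$ as a multigraph on the clusters, and let $\nu(S)$ be its cycle rank. This is the number of cables that can be deleted without increasing the number of components.

**Lemma 3.1.** *Let $p$ consist of distinct points, with $\rho(p)=r>1$. If $S$ is blocked, then*
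$$N\ge\kappa(r)+1\qquad\text{and}\qquad \nu(S)\ge\kappa(r)-1 .$$

*Proof.* Put $\theta=\arcsin(1/2r)<\pi/6$ and $k=\kappa(r)=\lceil\pi/\theta\rceil$.

*Step 1: a planar stress.* By Gordan's alternative there are weights $\omega_e$, not all zero, nonnegative on $S$ and nonpositive on struts, such that
$$\sum_j\omega_{ij}(p_j-p_i)=0\quad\text{for every }i. \tag{3}$$
Let $H$ be a connected component of the graph formed by the edges of nonzero weight. It satisfies (3) by itself.

If $ij$ is a strut or a cable, no third robot is closer than $d_{ij}$ to both ends. So the closed disk with diameter $p_ip_j$ contains no third robot, and no edge passes through a vertex. Two crossing edges would be the diagonals of a convex quadrilateral. That quadrilateral has an angle of at least $\pi/2$, whose vertex lies in one of these disks. Hence $H$ is a plane graph.

Two struts at a vertex make an angle of at least $\pi/3$. If $ij$ is a cable and $il$ is a strut, then $l$ is in the cluster of $i$, so $d_{jl}\ge b$. By the law of cosines, these two edges make an angle of at least $\pi/2-\theta$.

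*Step 2: corners.* Call an extreme point $v$ of the convex hull of $H$ a *corner*. The edges at $v$ point into an open half-plane. List them by angle.

If their type, strut or cable, changed at most once along the list, some vector would have positive inner product with every term of (3). So the type changes at least twice. Each change uses an angle of at least $\pi/2-\theta>\pi/3$, so it changes exactly twice. Two consecutive struts would raise the total angle to at least $\pi-2\theta+\pi/3>\pi$. The list is therefore
$$\text{strut, cables, strut}\qquad\text{or}\qquad\text{cables, strut, cables}, \tag{4}$$
and it spans an angle of at least $\pi-2\theta$.

Let $A_v$ be the set of unit vectors that have nonpositive inner product with all edges leaving $v$. It is a closed arc of length in $(0,2\theta]$, and it contains the outward normals of the hull at $v$. Denote its endpoints, in counterclockwise order, by $n_v^-$ and $n_v^+$. They are the outward normals of the two extreme edges at $v$, which we call $e_v^-$ and $e_v^+$.

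The arcs $A_v$ cover the circle, so there are at least $k$ corners. Every corner has degree at least 3, while an outerplanar graph has a vertex of degree at most 2. So some vertex of $H$ is not a corner, and $N\ge k+1$.

*Step 3: faces.* By (3), the vectors $\omega_{ij}(p_j-p_i)$ form a circulation on $H$. Hence there are vectors $g_f$, one for each face, with $g_o=0$ on the unbounded face $o$ and
$$g_{\rm left}-g_{\rm right}=\omega_{ij}(p_j-p_i)$$
across each directed edge $i\to j$. This is Maxwell's reciprocal diagram.

The edge $e=e_v^\pm$ has $o$ on its outer side. Let $f_v^\pm$ be the face on its other side. If $J$ denotes the counterclockwise quarter turn, then
$$g_{f_v^\pm}=\omega_e d_e\,Jn_v^\pm . \tag{5}$$
Thus $f_v^\pm\ne o$, and the face $f_v^\pm$ determines $n_v^\pm$ up to sign.

Let $H_s$ be obtained from $H$ by deleting the cables and keeping all vertices. Write $f\sim f'$ if two faces of $H$ lie in the same face of $H_s$. Then $f_v^-\sim f_v^+$ at every corner. In the first pattern of (4), only cables separate these faces near $v$. In the second, both are equivalent to $o$.

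By Euler's formula,
$$\#\text{faces}(H)-\#\text{faces}(H_s)=\#\text{cables}(H)-\#\text{components}(H_s)+1 .$$
The right side is the cycle rank of $H$ with its struts contracted. It is at most $\nu(S)$, because each component of $H_s$ lies in one cluster, and identifying vertices or adding edges cannot lower cycle rank. It therefore suffices to find a forest with $k-1$ edges, whose vertices are faces of $H$ and whose edges join equivalent faces.

We use the following observation. Suppose finitely many closed arcs with lengths in $(0,2\theta]$ cover a circle of length $\Lambda\in\{\pi,2\pi\}$. Regard each arc as an edge between its endpoints. Then some $\lceil\Lambda/2\theta\rceil-1$ of these edges form a forest. To see this, take a minimal subcover and delete one arc. The remaining arcs miss a point, so they are intervals on a line. None contains another, so their left endpoints are distinct and their right endpoints are distinct. They form disjoint paths.

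*Step 4: the forest.* Suppose first that $f_v^\sigma=f_w^\tau$ always implies $n_v^\sigma=n_w^\tau$. Apply the observation to the arcs $A_v$, with $\Lambda=2\pi$. The corresponding $k-1$ edges $f_v^-f_v^+$ form a forest, because a cycle of faces would map to a closed walk of normals without repeated edges.

Otherwise, there is a face $f=f_v^\sigma=f_w^\tau$ with $n_v^\sigma=-n_w^\tau$. Then $v\ne w$. By (5), the weights of $e_v^\sigma$ and $e_w^\tau$ have opposite signs. One of these edges is a cable, so $f\sim o$.

From each corner draw a ray in a direction interior to its arc of hull normals. The rays are disjoint. Now draw a simple curve that comes from infinity beside the ray at $v$, crosses $e_v^\sigma$ next to $v$, runs through $f$, crosses $e_w^\tau$ next to $w$, and leaves beside the ray at $w$. It meets no ray, no vertex and no face other than $o$ and $f$.

This curve splits the cyclic list of corners into two intervals. One break lies just after $v$ if $\sigma=+$ and just before $v$ if $\sigma=-$, and the other is placed likewise at $w$. The faces $f^\pm$ belonging to the two intervals have at most $f$ in common.

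We claim that the arcs of each interval cover a half circle. Number the corners counterclockwise, and lift angles so that the outward normal angle $h_i$ of the hull side $v_iv_{i+1}$ increases with $i$. Write $A_{v_i}=[a_i^-,a_i^+]\supseteq[h_{i-1},h_i]$. At a break between $v_i$ and $v_{i+1}$, the normal of the crossed edge has angle $\gamma\in\{a_i^+,a_{i+1}^-\}$. Thus
$$a_{i+1}^-\le\gamma\le a_i^+,\qquad |\gamma-h_i|\le2\theta .$$
Let the next break lie between $v_j$ and $v_{j+1}$, with angle $\gamma'$. The difference $\gamma'-\gamma$ is an odd multiple of $\pi$, and it is within $4\theta<\pi$ of $h_j-h_i\in[0,2\pi]$. So it equals $\pi$. The arcs of $v_{i+1},\dots,v_j$ have a connected union containing $a_{i+1}^-\le\gamma$ and $a_j^+\ge\gamma'$. This proves the claim.

Apply the observation to each interval, with normals taken up to sign and $\Lambda=\pi$. By (5), we obtain two forests of faces, each with $\lceil\pi/2\theta\rceil-1$ edges. They share at most the vertex $f$, and neither contains $o$. Together with the edge $fo$, they form a forest with $2\lceil\pi/2\theta\rceil-1\ge k-1$ edges. ∎

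Both bounds are attained by the wheel with $n\ge7$ rim robots. It has $r=R_n$, $\kappa(r)=n$ and $N=n+1$. Its $n$ spokes are blocked, since equal tensions on them balance equal compressions on the rim, and their cycle rank is $n-1$.

## IV. CONNECTIVITY MAINTENANCE AND RECOVERY FOR TEAMS OF MOBILE ROBOTS

### A. A Lipschitz Controller for $N\le\kappa$

We first construct a velocity field and then track it. Ensemble vectors are measured by $\|w\|_*=\max_i\|w_i\|$.

**Lemma 4.1.** *If $N\le\kappa$, there is a bounded, globally Lipschitz field $X$ on $\mathbb R^{2N}$ such that, whenever $s(p)\ge D_s$,*

*(a) $\dot d_{ij}(X(p))\ge1$ for every pair with $d_{ij}=D_s$;*

*(b) if $b(p)\ge D_c$, then $\dot d_{ij}(X(p))\le-1$ for every cable.*

*Proof.* Fix $p$ with $s(p)\ge D_s$. Some vector $w$ satisfies (a) and (b) strictly at $p$:

- If $b(p)<D_c$, take a large multiple of $p$.
- If $s(p)>D_s$, take a large multiple of $-p$.
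- Otherwise $\rho(p)\ge R$, so $N\le\kappa(\rho(p))$. By Lemma 3.1, the set of all cables is not blocked.

The conditions that activate (a) and (b) are closed, so the same $w$ works near $p$.

For widely spread formations we give an explicit field. Let $\bar p$ be the centroid and $\delta(p)=\max_i\|p_i-\bar p\|$, so that $b/2\le\delta\le Nb$. Let $c_i(\tau)$ be the centroid of the component of $i$ in the graph $\{jl:d_{jl}\le\tau\}$. Put
$$Z_i=-\frac{p_i-\bar p}{\max\{\delta,D_s/2\}},\qquad Y_i=\frac1{D_s^2}\int_{D_s}^{2D_s}\big(p_i-c_i(\tau)\big)\,d\tau .$$
The field $Z$ is bounded and Lipschitz, and $\|Y\|_*\le2N$. The field $Y$ is also Lipschitz. Indeed, moving each robot by at most $\eta$ changes the graph only for a set of $\tau$ of measure at most $2N^2\eta$, and for the other $\tau$ it changes the integrand by at most $2\eta$.

On a cable, $\dot d(Z)\le-1/N$ and $\dot d(Y)\le4N$. On a pair at distance $D_s$, we have $\dot d(Z)\ge-2D_s/b$ and $\dot d(Y)=1$. So $16N^2Z+2Y$ satisfies (a) and (b) wherever $b\ge b_1:=32N^2D_s$.

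The set $\{s\ge D_s,\ b\le b_1+1\}$ is compact modulo translations, and (a) and (b) are preserved by convex combinations. A finite, translation-invariant Lipschitz partition of unity therefore joins the local vectors and the explicit field. Extend the result to a bounded Lipschitz field on $\mathbb R^{2N}$. ∎

**Theorem 4.2.** *Let $N\le\kappa$. For all sufficiently small $\varepsilon>0$, the feedback*
$$u=\varepsilon X(p)-v \tag{6}$$
*has the following properties along every trajectory that starts at rest in $\mathcal C$. The bounds in (1) hold and the formation stays in $\mathcal C$. Once in $\mathcal T$, it stays in $\mathcal T$. It lies in $\mathcal T$ for all*
$$t>1+\frac2\varepsilon\max\{b(p(0))-D_c,\,0\}.$$

*Proof.* Let $M$ bound $\|X\|_*$, and let $L$ be a Lipschitz constant of $X$. Choose $\varepsilon$ with $2\varepsilon M\le\alpha$, $\varepsilon M\le\beta$ and $\varepsilon LM\le1/4$. From rest,
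$$v(t)=\varepsilon\int_0^te^{-\tau}X(p(t-\tau))\,d\tau .$$
This gives $\|v\|_*\le\varepsilon M$ and $\|u\|_*\le2\varepsilon M$. With $a(t)=\varepsilon(1-e^{-t})$, it also gives
$$\|v(t)-a(t)X(p(t))\|_*\le\varepsilon^2LM\int_0^t\tau e^{-\tau}d\tau\le a(t)/4 .$$
So for $t>0$, as long as $s\ge D_s$, a pair at distance $D_s$ separates at rate at least $a(t)/2$. If moreover $b\ge D_c$, every cable shortens at rate at least $a(t)/2$.

The first statement excludes a first time with $s=D_s$. Suppose next that $b$ reaches $D_c$ from below at a time $t_1$. Some fixed pair is a cable along a sequence of times increasing to $t_1$, and hence also at $t_1$. Its length approaches $D_c$ from below, which contradicts its negative derivative at $t_1$. So $\mathcal T$ is never left.

Finally, the longest edges of an MST are cables. While $b\ge D_c$, the upper right derivative of $b$ is therefore at most $-a(t)/2$. Integrating gives the time bound. ∎

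A task can be included as follows. Let $\hat w$ be a bounded Lipschitz nominal velocity field. Let $\chi$ be a Lipschitz cutoff that vanishes outside $\mathcal T$ and equals 1 wherever both constraints hold with a prescribed positive margin. Then $(1-\chi)X+\chi\hat w$ still satisfies Lemma 4.1. Away from the constraints, (6) then tracks the slowed nominal field $\varepsilon\hat w$.

### B. The Obstruction for $N>\kappa$

A controller that respects the symmetry of the wheel is trapped by it. One might hope to escape by breaking the symmetry or by allowing a large margin. The next theorem shows that neither helps.

We use the homotopy invariance of the Brouwer degree [14]. If $U\subset\mathbb R^m\times[0,t_1]$ is relatively open and $G:U\to\mathbb R^m$ is continuous with compact zero set, then the degree of $G(\cdot,t)$ on the slice $U_t$ is independent of $t$.

**Theorem 4.3.** *Let $N>\kappa$, and let $\Phi$ be a continuous law that maintains connectivity at spacing $\lambda$. There is a compact set $K\subset\mathcal C$, depending only on $N$ and $\lambda$, with the following property. For every $t\ge0$ there is $p\in K$ such that, in $\Phi(p,t)$, robot $N$ is farther than $D_sR_{N-1}\ge D_c$ from every other robot.*

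*Proof.* Put $n=N-1\ge\kappa\ge7$. Choose units so that $\lambda=1$, and fix $\mu\in(D_s,1)$.

*Initial formations.* Place robot $N$ at the origin. Give robot $i\le n$ polar coordinates $(r_i,\phi_i)$, where $r_i\ge1$, $\phi_i\in\mathbb R$ and $\phi_1=0$. The angles are not reduced modulo $2\pi$. Denote the $2n-1$ coordinates by $x$ and the formation by $p(x)$.

Call a pair $i<j\le n$ *direct* if $|\phi_i-\phi_j|<\pi$ and *wrapped* if $|\phi_i-\phi_j|>\pi$. Define
$$m_1(x)=\min\big(\{2\}\cup\{d_{ij}:ij\text{ wrapped}\}\big),$$
$$m_j(x)=\min\big(\{2\}\cup\{d_{ij}:i<j,\ ij\text{ direct}\}\big),\qquad 2\le j\le n .$$
These functions are continuous, because $d_{ij}\ge2$ when $|\phi_i-\phi_j|=\pi$. If all $m_j>\mu$, then $p(x)\in\mathcal C$.

Let $Q=\{x:m_1=\dots=m_n=1\}$. For $x\in Q$ we have $s(p(x))=1$, and direct pairs of unit length connect the robots $1,\dots,n$. Each such pair changes the angle by at most $\pi/(2\min_i r_i)$. Since some pair is wrapped, $\min_i r_i<n/2$. All radii and angles are thus bounded, so $Q$ is compact. Put $K=p(Q)$. Note that
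$$x\in Q,\quad \min_i r_i=1\quad\Longrightarrow\quad p(x)\text{ is tight}. \tag{7}$$

*The homotopy.* Let $r_i(x,t)$ and $\phi_i(x,t)$ be the polar coordinates of robot $i$ relative to robot $N$ in $\Phi(p(x),t)$. The angles are continued from $\phi_i(x,0)=\phi_i$. These functions are jointly continuous, since no collision occurs.

Fix $t_1$. Let $U$ consist of the pairs $(x,t)$ with $0\le t\le t_1$, all $r_i>1$, all $m_j>\mu$, and
$$\phi_1(x,t)<\dots<\phi_n(x,t)<\phi_1(x,t)+2\pi . \tag{8}$$
Define $G:U\to\mathbb R^{2n-1}$ by
$$G(x,t)=\Big(\big(m_j(x)-1\big)_{j=1}^n,\ \big(r_j(x,t)-r_1(x,t)\big)_{j=2}^n\Big).$$

The zero set of $G$ is compact. Indeed, a limit $(x,t)$ of zeros has $x\in Q$, and in $\Phi(p(x),t)$ the robots $1,\dots,n$ lie on a circle about robot $N$. The inequalities (8) remain strict, since equality would be a collision. By (2), the radius exceeds $D_sR_n\ge D_c$, so this formation is disconnected. Hence $p(x)$ is not tight, and (7) gives $\min_i r_i>1$. Thus $(x,t)\in U$.

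*The degree at $t=0$.* At a zero, all radii equal some $r$ and the robots are in the order (8). The shortest direct pair $ij$ with $i<j$ is then $(j-1,j)$, and the shortest wrapped pair is $(1,n)$. So all $n$ consecutive chords have length 1 and subtend the same angle. The only zero is the regular wheel, with $r=R_n>1$.

Near this zero, the $m_j$ are the consecutive chord lengths, so $G(\cdot,0)$ is smooth. A vector in the kernel of its derivative changes all radii by a common amount $\delta r$. It changes each angular gap by an amount $\delta\psi_j$ satisfying
$$\delta r/R_n+R_n\cos(\pi/n)\,\delta\psi_j=0 .$$
The $\delta\psi_j$ sum to zero, so $\delta r=0$ and all $\delta\psi_j=0$. The degree is therefore $\pm1$.

It follows that $G(\cdot,t_1)$ has a zero $x$. Then $p(x)\in K$ has the required property, by (2). ∎

Combining the two theorems gives the main result.

**Theorem 4.4.** *A continuous law that maintains and recovers connectivity exists if and only if $N\le\kappa$. Equivalently, it exists for all $D_c>D_s$ when $N\le7$, and for $N\ge8$ it exists exactly when*
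$$D_c>\frac{D_s}{2\sin\big(\pi/(N-1)\big)} .$$
*When it exists, it can be realized for (1), from rest, by a globally Lipschitz static feedback.*

*Proof.* If $N\le\kappa$, use Theorem 4.2, whose time bound is uniform on compact sets. If $N>\kappa$, Theorem 4.3 shows that a law that maintains connectivity does not recover it on $K$. ∎

For barrier functions, uniformity in time need not be assumed.

**Corollary 4.5.** *Let $N>\kappa$. Consider a time-invariant, locally Lipschitz, forward complete closed loop that stays safe from every rest state in $\mathcal C$. Let $B$ be a continuous function of its state $z$. Suppose that $\{B>0\}$ is forward invariant, has its positions in $\mathcal T$, and contains the tight rest states of some spacing in $(D_s,D_c)$. Then some trajectory starting at rest in $\mathcal C$ has $B(z(t))\le0$ for all $t$.*

*Proof.* The sets $\{p\in K:B(z(t;p))>0\}$ are open in $K$ and increase with $t$. If they covered $K$, one of them would equal $K$, contrary to Theorem 4.3. ∎

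## V. RECONFIGURATION OF TEAMS OF ANY SIZE

The obstruction concerns many initial formations at once. This section shows that it is absent from families with at most $\kappa-2$ parameters, however large the team is.

Let $\mathcal F$ be the space of formations with distinct points, and let $\mathcal F_r=\{\rho<r\}$. The scalings $cp$ of a formation lie in $\mathcal C$ when $c>D_s/s(p)$. They lie in $\mathcal T$ when, in addition, $c<D_c/b(p)$. Hence the inclusions $\mathcal C\subset\mathcal F$ and $\mathcal T\subset\mathcal F_R$ are homotopy equivalences. The space $\mathcal F$ is connected and aspherical, and its fundamental group is the pure braid group [15].

**Lemma 5.1.** *Let $1<r\le r'$, and let $P$ be a finite simplicial complex of dimension $m$. Assume $m\le\kappa(r)-2$ or $N\le\kappa(r)$. Let $F:P\to\mathcal F_{r'}$ be continuous, and let $A\subset P$ be closed with $F(A)\subset\mathcal F_r$. Then $F$ is homotopic within $\mathcal F_{r'}$, relative to $A$, to a map into $\mathcal F_r$.*

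*Proof.* Translations and scalings preserve $\rho$, so we may normalize all formations by $\bar p=0$ and $s=1$. Normalized formations with $\rho\le r'$ form a compact set.

Let $c<r'$ be the infimum of $\max\rho\circ F'$ over all maps $F'$ obtainable by the allowed homotopies. Suppose, for a contradiction, that $c\ge r$. For pairs $e,f$, put $q_{ef}=\log(d_e/d_f)-\log c$, and let
$$q=\log(\rho/c)=\min_T\max_{e\in T,\,f}q_{ef}.$$

*A uniform descent direction.* We claim that there are $\delta,M>0$ with the following property. Let $p$ be normalized with $|q(p)|\le\delta$. Let $S$ be a union of MSTs for some edge weights within $\delta$ of the lengths $d_e(p)$, and suppose $|S|\le N-1+m$. Then some $w$ with $\|w\|_*\le M$ satisfies
$$Dq_{ef}(p)\,w<-1\quad\text{whenever }e\in S\text{ and }q_{ef}(p)\ge-\delta . \tag{9}$$

If not, take counterexamples with $\delta\to0$ and $M\to\infty$. Pass to a subsequence along which the trees are fixed and the formations converge to some $p$. Then $\rho(p)=c$, and $S$ is a union of MSTs of $p$.

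If $p$ has $l$ clusters, at least $N-l$ edges of $S$ lie inside clusters. The others are cables. There are at most $l-1+m$ of them and they connect the clusters, so their cycle rank is at most $m$. By Lemma 3.1 they are not blocked. So some $w$ has $Dq_{ef}(p)w<-1$ for every cable $e\in S$ and every strut $f$. These are exactly the pairs with $e\in S$ and $q_{ef}(p)=0$. The same $w$ thus satisfies (9) far along the sequence, which proves the claim.

Decrease $\delta$ so that $q\circ F<-\delta$ on $A$. By compactness and Taylor's theorem, there is $t_0>0$ with the following property. For normalized $p$ with $|q(p)|\le\delta$, for $\|w\|_*\le M$ and for $0\le t\le t_0$, the formation $p+tw$ lies in $\mathcal F$ and every $q_{ef}$ changes by at most $\delta/4$. Moreover, each $q_{ef}$ with $Dq_{ef}(p)w<-1$ decreases by at least $t/2$.

Choose $\eta>0$ with $\eta<\delta$, $6\eta<t_0$ and $3\eta<\log(r'/c)$. Choose an obtainable map $F'$ with $\max q\circ F'<\eta$.

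*Limiting the ties.* Approximate the functions $d_e\circ F'$ within $\eta$ by functions $\ell_e$ that are affine on the simplices of a subdivision of $P$, with generic values at the vertices. On a simplex, any $m+1$ independent equalities of the form $\ell_e=\ell_{e'}$ give a generic homogeneous linear system in at most $m+1$ barycentric coordinates. Such a system has only the zero solution. So at every $y\in P$, the numbers $\ell_e(y)$ take at least $\binom N2-m$ distinct values.

Let $S(y)$ be the union of the MSTs for the weights $\ell(y)$. All these trees have the same multiset of weights, so $|S(y)|\le N-1+m$. Also $S(y')\subseteq S(y)$ for $y'$ near $y$. Every edge of $S(y)$ has length at most $b(F'(y))+2\eta$, so
$$q_{ef}(F'(y))<3\eta\quad\text{for all }e\in S(y)\text{ and all }f .$$

*The deformation.* At each $y$ with $q(F'(y))\ge-\delta$, choose a vector satisfying (9) for $F'(y)$ and $S(y)$. It satisfies (9) at nearby parameters too. A partition of unity gives a continuous choice $W(y)$, with $\|W\|_*\le M$.

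Let $\chi:P\to[0,1]$ be continuous, equal to 0 where $q\circ F'\le-\delta$ and equal to 1 where $q\circ F'\ge-\delta/2$. Consider the homotopy $F'+t\chi W$ for $0\le t\le t_0$. It fixes $A$.

Parameters with $q\circ F'<-\delta/2$ keep $q<-\delta/4$. At every other parameter, use a tree contained in $S(y)$ to bound $q$. This gives
$$q\le\max\{3\eta-t/2,\ -3\delta/4\}.$$
The homotopy therefore stays in $\mathcal F_{r'}$ and ends with $\max\rho<c$. This contradicts the definition of $c$. ∎

**Theorem 5.2.** *For every $N$ and all $D_c>D_s>0$, the set $\mathcal T$ is path connected. The map $\pi_j(\mathcal T)\to\pi_j(\mathcal C)$ is bijective for $j<\kappa-2$ and surjective for $j=\kappa-2$. If $N\le\kappa$, the inclusion is a homotopy equivalence. If $N>\kappa$, then $\pi_{\kappa-2}(\mathcal T)\ne0$ while $\pi_{\kappa-2}(\mathcal C)=0$.*

*Proof.* Apply Lemma 5.1 with $r=R$, with $r'$ large, with $P$ a ball and with $A$ its boundary. It shows that the pair $(\mathcal F,\mathcal F_R)$ is $(\kappa-2)$-connected. When $N\le\kappa$ it applies in every dimension, and Whitehead's theorem gives the homotopy equivalence.

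Now let $N>\kappa$ and $n=\kappa$. For small $y\in\mathbb R^n$ with $\sum y_i=0$, define a formation $F(y)$ as follows. Robot $N$ is at the origin. Robots $1,\dots,n$ go once around it, with unit distances between cyclic neighbors and with radii $R_n+y_i+h(y)$. Any remaining robots lie at unit spacing beyond robot 1, on the ray through it.

The correction $h$ closes the ring. By cyclic symmetry, the gradient of the total angle with respect to the radii is, at the regular wheel, a nonzero multiple of $\mathbf 1=(1,\dots,1)$. So the implicit function theorem gives $h(y)=O(\|y\|^2)$.

These formations have $s=1$ and $b=R_n+\min_i y_i+h(y)$. Hence $F$ maps a small sphere $\|y\|=\epsilon$, of dimension $n-2$, into $\mathcal F_{R_n}$. Define
$$\Psi(p)=\Big(\min_{j\in\{1,n+1,\dots,N-1\}}d_{jN},\ d_{2N},\dots,d_{nN}\Big)\in\mathbb R^n/\mathbb R\mathbf 1 .$$
If $\Psi(p)=0$, then robot $N$ has $n$ equidistant nearest neighbors, and (2) gives $\rho(p)\ge R_n$. So $\Psi$ does not vanish on $\mathcal F_{R_n}$. Since $\Psi(F(y))=y$, the sphere is not contractible in $\mathcal F_{R_n}$.

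Lemma 5.1, with $r=R$ and $r'=R_n$, moves this sphere into $\mathcal F_R$ within $\mathcal F_{R_n}$. The result is not contractible in $\mathcal F_R$. Finally, $\pi_{\kappa-2}(\mathcal C)=0$ by asphericity. ∎

In the second experiment of [1], one set of waypoints could not be reached under the connectivity constraints. When all spanning trees are allowed, this happens only if the goal itself violates the constraints.

**Corollary 5.3.** *For every $N$, system (1) can be steered safely, from rest to rest, from any formation in $\mathcal C$ to any formation in $\mathcal T$. If the initial formation is in $\mathcal T$, the motion can be kept in $\mathcal T$ and in any prescribed homotopy class of collision-free paths.*

*Proof.* The set $\mathcal C$ is path connected, and the pair $(\mathcal C,\mathcal T)$ is 1-connected because $\kappa\ge7$. This gives the required path. Both sets are open, so the path can be smoothed. Traverse it slowly enough, starting and ending at rest. ∎

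*Remark 5.4 (touching disks).* For small $\epsilon$, the inclusion of $\{\rho=1\}$ in $\mathcal F_{1+\epsilon}$ is a homotopy equivalence, by the neighborhood theorem for compact semialgebraic sets [16] applied to normalized formations. Also $\kappa(1+\epsilon)=7$. So the space of planar branched polymers of $N$ equal disks is homotopy equivalent to $\mathcal F$ exactly when $N\le7$.

For $N\ge8$, its fifth homology group maps onto $H_5(\mathcal F)$. The sphere above lies in the kernel, and $\Psi$ shows that it has infinite order. The fifth Betti number therefore exceeds that of $\mathcal F$. Thus the conjecture in [12], that connected polymers have the cohomology ring of $\mathcal F$, holds for equal disks exactly when $N\le7$.

## VI. CONCLUSION AND FUTURE WORK

In the obstacle-free plane, collision avoidance and connectivity never prevent a planned motion between admissible formations, provided the graph may change. A single continuous feedback that also restores connectivity from every safe rest state exists only up to $\kappa\approx2\pi D_c/D_s$ robots. A larger team needs a longer range or a discontinuous controller, or it must give up one of the guarantees in Definition 2.2. Recovery from almost every initial formation is not excluded.

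The controller (6) is centralized and rests on a compactness argument, so no claim is made about its computational cost or about how $\varepsilon$ depends on $N$. Efficient and distributed constructions, and the corresponding limit in three dimensions, are left open.
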